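# Individual Fairness in Online Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global fairness, in the sense of Goel, Meyerson, and Plotkin, compares sorted bandwidth vectors, and so ignores which job receives which bandwidth. We call an algorithm for the 1-∞ model *individually α-fair* if, at all times, every job receives at least $1/\alpha$ of the bandwidth that the same job has in a globally fair assignment. Jobs never move, but a machine may divide its bandwidth unevenly and may revise the division.

For $m$ machines and at most $n$ jobs, where $4\le m\le n$, we give a deterministic online algorithm that is individually $O(\log n)$-fair while also being globally $O(\log m)$-fair and $O(\log m)$-balanced. Unlike the two global factors, the individual factor cannot be made polylogarithmic in $m$. We prove that its optimal value lies between $\Omega(S/\log S)$ and $O(S\log^2 S)$, where

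$$S=\max_{p=2,3,\dots}\ \min\left\{m^{1/p},\ (\log n)^{1-1/p}\right\}.$$

The lower bound holds even if the job sequence is known in advance.

## 1 Introduction

**Fairness to each job.** In the 1-∞ model, jobs arrive online and each must be placed permanently on one of its feasible machines. Every machine has one unit of bandwidth to divide among its jobs. Kleinberg, Rabani, and Tardos [13] showed that offline there is a *globally fair* assignment, which maximizes the total bandwidth of the $k$ poorest jobs for all $k$ at once. Goel, Meyerson, and Plotkin [11] proved that the greedy online algorithm approximates all these sums within $O(\log n)$, and asked whether the dependence on $n$ is necessary. Buchbinder and Naor [9] removed it, obtaining the optimal bound $O(\log m)$.

Such guarantees can fail a particular job badly. Suppose the first job can run on two machines, and the next $n-1$ jobs can run only on the machine chosen for it. In the globally fair assignment the first job has a machine to itself. Online, with equal division, it receives $1/n$. Yet this allocation is globally 2-fair.

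For machines there is an individual guarantee: the greedy load of each machine can be bounded in terms of the optimal load of that same machine [11, Lemma 3.1]. We ask the corresponding question for jobs. *What fraction of its own fair bandwidth can be guaranteed to every job?* The example shows that equal division guarantees only $1/n$, so we allow machines to divide their bandwidth unevenly.

We assume $4\le m\le n$ throughout. Our first result is an algorithm that gives every job an $\Omega(1/\log n)$ fraction of its fair bandwidth at all times. The same allocation retains the optimal $O(\log m)$ bounds for global fairness and global balance.

We then study the best individual factor $\alpha^*(m,n)$ attainable by a deterministic online algorithm that is told $m$ and $n$. We show that it equals the quantity $S$ of the abstract, up to factors polylogarithmic in $S$. In several ranges our bounds match up to constants.

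| Range | $\alpha^*(m,n)$ |
|---|---|
| $m\le\log n$ | $\Theta(\sqrt m)$ |
| $m=\Theta(\log^c n)$, with $c>0$ fixed and $p=\lceil c\rceil$ | $(\log n)^{\max\{1-1/p,\ c/(p+1)\}+o(1)}$ |
| the same, with $c>p-1/p$ | $\Theta(m^{1/(p+1)})$ |
| $m\ge(\log n)^{\log\log n}$ | between $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| $\log n\le \log^2 m/\log\log m$ | $\Theta(\log n)$ |

As $c$ grows, the exponent of $\log n$ climbs a staircase with flat steps at $1/2, 2/3, 3/4,\dots$. For instance, increasing the number of machines from $\log n$ to $\log^{3/2}n$ leaves the exponent at $1/2$, while increasing it further to $\log^2 n$ raises the exponent to $2/3$.

Individual fairness also conflicts with balance. An algorithm that always keeps the maximum load within a factor $\beta$ of optimal has individual factor $\Omega(\min\{m,\log n\}/\beta)$. Hence for $m\le\log n$ no division of bandwidth brings the greedy assignment close to the optimal $\Theta(\sqrt m)$.

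**Related work:** Uneven division of bandwidth was used for online fair routing in [12]. Coordinate-wise competitiveness [11, 13] is stronger than global fairness, but it still compares sorted vectors. Banerjee, Deo-Campo Vuong, and Kleinberg [5] and Deo-Campo Vuong [10] proved that fractional and integral greedy rules are minimax optimal for all Schur-convex and Schur-concave functions of the machine loads. These objectives are also symmetric. Biburger, Megow, and Shahkarami [8] study individual guarantees for *machines*, against the benchmark of splitting every job equally among its feasible machines. Their optimal deterministic factor for chores is $\Theta(\sqrt m)$. Bernstein et al. [7] balance all $\ell_p$-norms simultaneously when jobs may be reassigned. We know of no earlier bounds for the job-by-job measure without reassignment.

We borrow several tools. Our machine levels are the balanced server flows of Bernstein, Holm, and Rotenberg [6]. The exponential potential in Section 3.1 follows Aspnes et al. [1], and halving tournaments are the standard way to obtain lower bounds such as that of Azar, Naor, and Rom [4].

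Because fair bandwidths shrink over time, our jobs resemble temporary tasks. For these, Azar, Broder, and Karlin [2] proved an $\Omega(\sqrt m)$ bound on the competitive ratio for maximum load, Ma and Plotkin [14] proved it with short sequences, and the Robin Hood algorithm of Azar et al. [3] matches it. Section 3.2 adapts that algorithm directly, and the case $p=2$ of our lower bound is in the spirit of [2, 14]. The main new ingredients are the witnesses of Section 2.1, the counting argument of Section 3.3, and the grid construction of Section 3.4.1.

## 2 Measuring Fairness Job by Job

There are $m$ machines and at most $n$ jobs. Logarithms are to base 2 unless marked otherwise. Jobs are numbered in order of arrival, and job $x$ has a nonempty feasible set $F_x$. *Time $t$* is the moment after job $t$ has been placed. The *load* $L_i$ of machine $i$ is its number of jobs.

Recall from [11] that an allocation is *globally α-fair* if, for every $k$, its $k$ smallest bandwidths sum to at least $1/\alpha$ times the corresponding sum in any other allocation. It is *globally α-balanced* if, for every $k$, its $k$ largest loads sum to at most $\alpha$ times the corresponding sum in any other assignment. For a fixed assignment, equal division maximizes each of these bandwidth sums [11, Theorem 3.4]. Some assignment is globally 1-fair under equal division [13]. We call it a *globally fair assignment*, and always equip it with equal division.

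**Definition 2.1** *The* fair share *$f_x(t)$ is the largest bandwidth that job $x$ receives in a globally fair assignment of the first $t$ jobs.*

**Definition 2.2** *An algorithm is* individually α-fair *if, at every time $t$, every job $x\le t$ has bandwidth at least $f_x(t)/\alpha$.*

Individual α-fairness implies global α-fairness. The *demand* on a machine is the sum of the fair shares of the jobs placed on it. An assignment can be made individually α-fair exactly when all demands stay at most $\alpha$.

A *chain* in an assignment is a sequence of distinct machines in which each machine but the last holds a job feasible for the next. As in [11], a globally fair assignment satisfies

$$L_i\le L_j+1\quad\text{whenever there is a chain from } i \text{ to } j. \tag{1}$$

Otherwise, shifting jobs along the chain would lexicographically increase the sorted bandwidth vector, and so increase one of its prefix sums.

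Our lower bounds use only the following property of fair shares. They therefore remain valid with "smallest" in place of "largest" in Definition 2.1.

**Lemma 2.1** *If some machine $j\in F_x$ is feasible for at most $d$ of the first $t$ jobs, then $x$ receives at least $1/d$ in every globally fair assignment of these jobs.*

**Proof:** If $x$ is on $j$, this is clear. Otherwise $L_j\le d-1$, and by (1) the machine of $x$ has load at most $d$. ■

### 2.1 Ranks and Witnesses

The first $t$ jobs have a fractional assignment in which every job uses only the least loaded machines of its feasible set. We call it a *balanced flow*. Its machine loads $\ell_i(t)$ are unique and nondecreasing in $t$ [6, Lemmas 14 and 21]. We call $\ell_i(t)$ the *level* of machine $i$. Since the levels sum to $t$, each rises by at most 1 per arrival.

**Definition 2.3** *The* rank *of machine $i$ is $r_i(t)=\lfloor\log\max\{1,\ell_i(t)\}\rfloor$. The* rank *of job $x$ is $r_x(t)=\min_{i\in F_x}r_i(t)$, and its* weight *is $w_x(t)=2^{-r_x(t)}$.*

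Ranks can be computed online and do not depend on the algorithm's choices. They rise by at most one per arrival, and weights never increase. We put

$$R=\lfloor\log n\rfloor+1,\qquad M=\min\{R,\ \lceil\log m\rceil+1\}.$$

There are at most $R$ different ranks.

**Lemma 2.2** *For all $x\le t$ we have $f_x(t)\le w_x(t)$.*

**Proof:** Fix a globally fair assignment at time $t$. We claim that $L_i\ge\lfloor\ell_i\rfloor$ for every $i$. Suppose instead that $b:=L_i+1\le\ell_i$. Let $Q$ be the set of machines with a chain to $i$, including $i$ itself. By (1), loads in $Q$ are at most $b$. Every job whose feasible set meets $Q$ is assigned within $Q$.

Let $U=\{j\in Q:\ell_j\ge b\}$. A job that sends balanced flow into $U$ has a feasible set that meets $Q$ and contains only machines of level at least $b$. Such a job is therefore assigned within $U$. Thus $\sum_{j\in U}L_j\ge\sum_{j\in U}\ell_j\ge b|U|$. This is impossible, because $i\in U$ has load $b-1$.

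So the machine $i$ holding $x$ has load at least $\max\{1,\lfloor\ell_i\rfloor\}\ge2^{r_i}\ge2^{r_x}$. ■

An algorithm therefore only needs to keep the total weight on each machine small. To analyze this, we compare it with an assignment that changes over time in a controlled way.

**Lemma 2.3** *For any job sequence, we can choose for each job $x$ and time $t\ge x$ a* witness *$o(x,t)\in F_x$ such that:*

1. *$x$ and $o(x,t)$ have the same rank at time $t$;*
2. *for each machine $i$ and rank $r$, at most $2^{r+1}$ jobs ever have witness $i$ while they have rank $r$.*

**Proof:** Fix $r$. Let $\tau_i$ be the last time at which machine $i$ has rank at most $r$. For each job $x$ that ever has rank $r$, let $\tau_x=\max_{i\in F_x}\tau_i$. This is the last time at which $x$ has rank $r$.

Consider the jobs with a given value $\tau_x=\tau$. In a balanced flow at time $\tau$, they use only machines of rank at most $r$. Each machine they use has $\tau_i\ge\tau$, hence $\tau_i=\tau$, and has level less than $2^{r+1}$. By integrality of flows, these jobs can be assigned to feasible machines with $\tau_i=\tau$, at most $2^{r+1}$ to a machine. Different values of $\tau$ use disjoint sets of machines.

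Let the machine $i$ given to $x$ be its witness at every time $t$ when $r_x(t)=r$. Then $t\le\tau_x=\tau_i$ gives $r_i(t)\le r$, and $i\in F_x$ gives $r_i(t)\ge r$. ■

Witnesses depend on the future and are used only in the analysis.

**Lemma 2.4** *Fix a machine $i$. Let $J$ be a set of jobs, each with one time $t_x\ge x$ such that $o(x,t_x)=i$. Let $W=\sum_{x\in J}w_x(t_x)$.*

1. *If $i$ has the same rank at all the times $t_x$, then $W\le2$. In particular, the total weight of all jobs at any one time is at most $2m$.*
2. *In every case, $W\le2R$.*
3. *If there is a time $\tau$ with $x\le\tau\le t_x$ for all $x\in J$, then $W\le2M$.*

**Proof:** By Lemma 2.3, each rank contributes at most 2 to $W$. This proves the first two parts.

For the third, let $\rho=r_i(\tau)$ and $h=\lceil\log m\rceil$. Machine $i$ is feasible for every job of $J$. So at time $\tau$ these jobs send their flow to machines of level less than $2^{\rho+1}$, and $|J|\le m2^{\rho+1}$. Each $x\in J$ has rank at least $\rho$ at time $t_x$. The ranks below $\rho+h$ contribute at most $2h$, and the higher ranks contribute at most $|J|2^{-\rho-h}\le2$. Together with the second part, this gives $W\le 2M$. ■

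## 3 The Algorithms and their Fairness Properties

We give three deterministic algorithms and then the lower bounds. Ties are broken arbitrarily. The algorithms of Sections 3.2 and 3.3 divide each machine in proportion to the current weights of its jobs. By Lemma 2.2, they are individually α-fair if no machine ever carries weight more than $\alpha$.

### 3.1 Individual $O(\log n)$-fairness

In the *debt algorithm*, each machine has a debt, initially zero. When job $x$ arrives, we update the ranks. Each machine whose rank has risen reduces its debt by 7, but not below zero. Among the machines of least rank in $F_x$, one of least debt receives $x$ and adds $w_x(x)$ to its debt.

We call $r_x(x)$ and $w_x(x)$ the *arrival rank* and *arrival weight* of $x$. Each machine divides half of its bandwidth equally, and the other half in proportion to arrival weights. Let $D=\lceil\log_{5/4}(4m)\rceil$.

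**Lemma 3.1** *No debt ever exceeds $D$.*

**Proof:** Give a machine of debt $y$ the potential $(5/4)^y$. Consider the machines that ever have rank $r$. Let $\Phi_r^-$ be the sum of their potentials on entering rank $r$, after the reduction. Let $\Phi_r^+$ be the sum of their last potentials in rank $r$. While a machine has rank $r$, its debt only increases, and only through jobs of arrival rank $r$.

Let $x$ be such a job and let $w=2^{-r}$. Its witness $o(x,x)$ was among the machines compared by the algorithm. Since $(5/4)^w-1\le w/4$, placing $x$ increases the potential by at most $w/4$ times the last rank-$r$ potential of that witness. Lemma 2.4(1) now gives $\Phi_r^+-\Phi_r^-\le\Phi_r^+/2$, so $\Phi_r^+\le2\Phi_r^-$.

We have $\Phi_0^-=m$. Since $(5/4)^7>4$, we also have $\Phi_r^-\le m+\Phi_{r-1}^+/4$ for $r\ge1$. By induction, $\Phi_r^+\le4m$ for all $r$. ■

It follows that a machine receives at most $D2^r$ jobs of arrival rank $r$. Put $\beta=2D$. Summing over ranks, for every integer $b\ge1$,

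$$\text{a machine receives at most }\beta b\text{ jobs of arrival rank at most }\log b. \tag{2}$$

For an assignment $O$ of the first $t$ jobs, let $T_O(s)$ be the sum of its $s$ largest loads, with $T_O(s)=t$ for $s\ge m$. Extend $T_O$ linearly between integers. The resulting function is concave. Let $A$ be the assignment made by the debt algorithm.

**Lemma 3.2** *For every assignment $O$ and every real $u\ge0$, we have $T_A(u)\le T_O(\beta u)$.*

**Proof:** For an integer $b\ge1$, let $\nu_b(t)$ be the largest number of the first $t$ jobs that can be placed with at most $b$ on each machine. We first show that a job $x$ with $\nu_b(x)>\nu_b(x-1)$ has arrival rank at most $\log b$.

Let $H=\{i:\ell_i(x-1)\ge b\}$, and suppose $F_x\subseteq H$. In a balanced flow at time $x-1$, the jobs with a feasible machine outside $H$ send all their flow outside $H$, and the other jobs send none there. There are thus $\sum_{i\notin H}\ell_i(x-1)$ jobs of the first kind, and

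$$\nu_b(x)\le b|H|+\sum_{i\notin H}\ell_i(x-1)\le\nu_b(x-1).$$

The last inequality follows by truncating the flow at $b$ and using integrality. So if $x$ increases $\nu_b$, some $i\in F_x$ has $\ell_i(x-1)<b$. Then $\ell_i(x)<b+1$, and so $2^{r_i(x)}\le b$, as claimed.

By (2), there is a set of $\nu_b(t)$ jobs of which $A$ places at most $\beta b$ on any machine.

Now let $s\ge1$ be an integer. We may assume $T_O(\beta s)<t$. Let $b\ge1$ be the $(\beta s)$-th largest load of $O$. Truncating $O$ at $b$ shows that $\nu_b(t)\ge\beta sb+t-T_O(\beta s)$. Hence $A$ places at least $t-T_O(\beta s)$ jobs outside any $s$ machines. This proves the lemma for integers. It extends to real $u$ because its left side is linear between integers and its right side is concave. ■

**Theorem 3.3** *The debt algorithm is individually $2(D+7\log n)$-fair. At all times it is also globally $4D$-fair and globally $2D$-balanced. For $m\le n$ these factors are $O(\log n)$, $O(\log m)$, and $O(\log m)$.*

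**Proof:** A machine reduces its debt at most $\log n$ times. By Lemma 3.1, the arrival weights of its jobs sum to at most $D+7\log n$. Since $f_x(t)\le w_x(t)\le w_x(x)$, the proportional half of the bandwidth gives the individual guarantee.

Under equal division, the $k$ smallest bandwidths of an assignment $O$ sum to $\min\{u:T_O(u)\ge k\}$. By Lemma 3.2, this is at most $\beta$ times the corresponding sum for $A$. So the equally divided half gives global $2\beta$-fairness. Finally, concavity gives $T_A(s)\le T_O(\beta s)\le\beta T_O(s)$, which is global β-balance. ■

### 3.2 Individual $O(\sqrt m)$-fairness

We apply the Robin Hood rule of [3] to the weights. A machine is *rich* if it carries weight at least $\sqrt m$. After the weights are updated, the new job goes to a feasible machine that is not rich, if there is one. Otherwise it goes to the feasible machine that became rich most recently.

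**Theorem 3.4** *This algorithm is individually $(5\sqrt m+1)$-fair, for any number of jobs.*

**Proof:** Suppose machine $i$ is rich at time $t$ and last became rich at time $t_0$. The jobs it held at time $t_0$ weigh less than $\sqrt m+1$.

Let $U$ be the set of machines that were rich at time $t_0$. By Lemma 2.4(1), $|U|\le2\sqrt m$. If a later job $x$ was placed on $i$, then all machines of $F_x$ were rich on its arrival and had been rich since time $t_0$ or earlier. So $F_x\subseteq U$. At time $t$ these later jobs all have witnesses in $U$, and so weigh at most $2|U|\le4\sqrt m$. ■

### 3.3 Between the two bounds

The *class algorithm* has a parameter $B\ge2$. It gives each job a permanent class $a\in\{0,1,\dots\}$. The *$a$-weight* of a machine is the current total weight of its class-$a$ jobs. A machine becomes *$a$-full* when its $a$-weight reaches $4B$, and stays $a$-full until its $a$-weight falls below $2B$. We call such an interval an *$a$-period* of the machine.

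When job $x$ arrives, we first update the weights and end any periods that must end. The class of $x$ is the least $a$ for which some machine of $F_x$ is not $a$-full, and $x$ is placed on such a machine.

No $a$-weight ever exceeds $4B+1$, so it remains to bound the number of classes. We do this by showing that the number of $a$-periods decays geometrically with $a$.

A class-$(a+1)$ job is *stale* at time $t$ if its witness $o(x,t)$ is not $a$-full at that time. Every feasible machine of the job was $a$-full on its arrival. So a stale job can be charged to the end of a period, where Lemma 2.4(3) applies. Jobs that are not stale require many machines to be full simultaneously, and the following sets keep track of how often this requirement compounds.

We define sets of machines $X_{a,d}$ by recursion on $a$. These sets do not depend on time.

- $X_{a,0}=\emptyset$ for every $a$, and $X_{0,d}$ is the set of all machines for $d\ge1$.
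- A class-$(a+1)$ job $x$ is *$d$-cheap* at time $t$ if it is stale at that time or $o(x,t)\in X_{a,d}$.
- $X_{a+1,d+1}$ is the set of machines that at some time hold $d$-cheap class-$(a+1)$ jobs of total weight at least $B$.

**Lemma 3.5** *For all $a,d\ge0$ and at any time, at most $(m/2)(2/B)^{d+1}$ machines outside $X_{a,d}$ are $a$-full, and the class-$(a+1)$ jobs that are not $d$-cheap weigh at most $m(2/B)^{d+1}$ in total.*

**Proof:** The witness of a job that is not $d$-cheap is $a$-full and lies outside $X_{a,d}$. So the first statement implies the second, by Lemma 2.4(1).

We prove the first by induction on $d$. For $d=0$, each $a$-full machine carries weight at least $2B$ out of a total of at most $2m$, so there are at most $m/B$ of them. For $a=0$ and $d\ge1$ there is nothing to prove. Finally, an $(a+1)$-full machine outside $X_{a+1,d+1}$ holds weight at least $B$ in class-$(a+1)$ jobs that are not $d$-cheap. By the second statement for $(a,d)$, the number of such machines is at most $m(2/B)^{d+1}/B=(m/2)(2/B)^{d+2}$. ■

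Fix an integer $p\ge1$ and suppose that $B\ge2m^{1/(p+1)}$. Let $z_{a,d}=|X_{a,d}|$ for $0\le d<p$. Let $z_{a,p}$ be the total number of $a$-periods of all machines.

**Lemma 3.6** *For all $a\ge0$ and $0\le d<p$,*
$$B\,z_{a+1,d+1}\le2M\,z_{a,p}+2R\,z_{a,d}.$$

**Proof:** Take any set of class-$(a+1)$ jobs, each weighed at one time $t_x$ at which it is $d$-cheap. We claim that their total weight is at most the right side.

Those with witnesses in $X_{a,d}$ weigh at most $2Rz_{a,d}$, by Lemma 2.4(2). Every other job $x$ is stale. Its witness $o(x,t_x)$ was in an $a$-period at time $x$, and that period ended at some time $\tau$ with $x<\tau\le t_x$. Charge $x$ to this period. By Lemma 2.4(3), each period is charged weight at most $2M$. This proves the claim.

It remains to find such a set of weight at least $Bz_{a+1,d+1}$. If $d+1<p$, each machine of $X_{a+1,d+1}$ supplies weight at least $B$ by definition, and different machines hold different jobs.

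If $d+1=p$, consider the start of any $(a+1)$-period. Call a class-$(a+1)$ job on that machine *new* if it was placed after the machine's previous $(a+1)$-period ended. If there was no previous period, all these jobs are new. The jobs that are not new weigh less than $2B$, so the new ones weigh at least $2B$. By Lemma 3.5, those that are not $(p-1)$-cheap weigh at most $m(2/B)^p\le B$. Each period thus supplies weight at least $B$, and no job is new for two periods. ■

**Theorem 3.7** *Let $p\ge1$ be an integer. Suppose that $B\ge2m^{1/(p+1)}$ and that $\theta:=4R^{1-1/p}M^{1/p}/B$ is at most $1/2$. Then the class algorithm is individually α-fair on sequences of at most $n$ jobs, where*
$$\alpha=5B\left(2+\frac{\log(mR^2)}{\log(1/\theta)}\right).$$

**Proof:** Let $\gamma=(R/M)^{1/p}\ge1$, so that $\theta=4R/(\gamma B)$. We claim that

$$z_{a,d}\le mR\,\theta^a\gamma^d\qquad(0\le d\le p).$$

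For $a=0$ and $d<p$, we have $z_{0,d}\le m$. As in the last proof, each $0$-period starts with new jobs of weight at least $2B$. By Lemma 2.4(2), these weights sum to at most $2mR$, so $z_{0,p}\le mR$.

For the inductive step, $z_{a+1,0}=0$, and Lemma 3.6 gives

$$z_{a+1,d+1}\le mR\,\theta^a\,\frac{2M\gamma^p+2R\gamma^d}{B}\le mR\,\theta^a\,\frac{4R\gamma^d}{B}=mR\,\theta^{a+1}\gamma^{d+1}.$$

In particular $z_{a,p}\le mR^2\theta^a$. So no machine is ever $a$-full when $a>\log(mR^2)/\log(1/\theta)$, and no job has a class higher than the least such $a$. Each class puts weight at most $4B+1\le5B$ on a machine. ■

### 3.4 Lower bounds

A *batch* is a set of jobs with the same feasible set. All our constructions rest on one consequence of Lemma 2.1. If the batches feasible for a machine have grown geometrically, then the latest of them has a large total fair share, on whichever machines its jobs were placed.

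#### 3.4.1 A grid of batches

**Lemma 3.8** *Let $K=2^\kappa$, where $\kappa$ and $p$ are integers with $2\le p\le\kappa+1$, and let $\Delta=\lfloor K^{p/(p-1)}\rfloor$. There is a fixed sequence of at most $2^{3\Delta}$ jobs on at most $(2K)^p$ machines such that, under every assignment, some machine has demand at least $K/(16p)$ at some time.*

**Proof:** Let $q=p-1$, and let $K_i=2^{\lfloor(i-1)\kappa/q\rfloor}$ for $1\le i\le p$. Then $K_1=1$, $K_p=K$, and $K_{i+1}/K_i\le2K^{1/q}$. Note also that $K\le\Delta$, $\Delta^q\le K^p$, and $K^{1+1/q}\le2\Delta$.

*The jobs.* For a point $s\in\{0,\dots,\Delta-1\}^q$, let $h(s)=(s_1+\dots+s_q)\bmod\Delta$. For each point $s$ and each $u\in\{1,\dots,K\}$ there is a batch $(s,u)$ of $2^{h(s)}$ jobs. Points are released in increasing order of $\sum_i s_i\Delta^{i-1}$, with the $K$ batches of a point released consecutively.

*The machines.* A *run in direction $i$* is a maximal sequence of grid points $s,s+e_i,s+2e_i,\dots$ along which $h$ increases by one at each step. Each of the $\Delta^{q-1}$ grid lines in direction $i$ consists of at most two runs. There are $p$ types of machines.

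- For $i\le q$, partition $\{1,\dots,K\}$ into blocks of size $K_i$. There is one machine of type $i$ for each pair of a run in direction $i$ and a block. It is feasible for the batches $(s,u)$ with $s$ in the run and $u$ in the block.
- There is one machine of type $p$ for each point $s$. It is feasible for the $K$ batches at $s$.

Every batch has exactly one feasible machine of each type.

*The size.* The number $m_i$ of machines of type $i$ satisfies $m_i\le2\Delta^{q-1}K/K_i\le2\Delta^q$ for $i\le q$, and $m_p=\Delta^q$. The total is at most $2pK^p\le(2K)^p$. The number of batches is $K\Delta^q\le K^{p+1}\le2^{\kappa(\kappa+2)}\le2^{2\Delta}$, since $\kappa(\kappa+2)\le2^{\kappa+1}$. Each batch has fewer than $2^\Delta$ jobs.

*The fair shares.* Let $y$ be the type-$i$ machine of batch $(s,u)$. Suppose that $s$ has been released and no later point of $y$ has. Then $y$ is feasible for fewer than $2K_i2^{h(s)}$ jobs so far. By Lemma 2.1,

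$$\text{each job of }(s,u)\text{ has fair share at least }\frac{2^{-h(s)}}{2K_i}. \tag{3}$$

Inspect each machine just after its last point has been released. Put $K_{p+1}=1$. We claim that at the inspection of a type-$i$ machine, each job of each of its batches $(s,u)$ has fair share at least $2^{-h(s)}/(2K_{i+1})$.

- If $i<q$, then $s$ agrees with the machine's last point in coordinates $i+1,\dots,q$. So no later point on the line through $s$ in direction $i+1$ has been released, and (3) applies with type $i+1$.
- If $i=q$, then (3) applies with type $p$, since a machine of that type has only one point.
- If $i=p$, then $s$ is the latest point of all, and (3) applies with type 1.

*The demands.* Fix an assignment whose demands never exceed $\alpha$. Let $\phi_i$ be the sum, over all batches, of the fraction of the batch placed on its type-$i$ machine. Adding the demands of the type-$i$ machines at their inspections gives $\phi_i/(2K_{i+1})\le\alpha m_i$. Hence $\phi_p\le2\alpha\Delta^q$, and for $i\le q$,

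$$\phi_i\le4\alpha\Delta^{q-1}K\,\frac{K_{i+1}}{K_i}\le8\alpha\Delta^{q-1}K^{1+1/q}\le16\alpha\Delta^q.$$

Since $\sum_i\phi_i=K\Delta^q$, we conclude that $K\le16p\alpha$. ■

**Theorem 3.9** *Let $p\ge2$ be an integer and let $V=\min\{m^{1/p},(\log n)^{1-1/p}\}$. Any algorithm that never moves jobs and is individually α-fair on $m$ machines and at most $n$ jobs has*
$$\alpha\ge\frac{V}{192\min\{p,\log(2V)\}}.$$
*This holds even if the algorithm knows the sequence in advance.*

**Proof:** Since $\alpha\ge1$, we may assume $V\ge12$. Let $K=2^\kappa$ be the largest power of two that is at most $V/6$. Apply Lemma 3.8 with $p'=\min\{p,\kappa+1\}$ in place of $p$.

The number of machines is at most $(2K)^p\le m$. If $p'=p$, then $3\Delta\le V^{p/(p-1)}\le\log n$. If $p'=\kappa+1$, then $3\Delta=6K\le\log n$. In both cases there are at most $n$ jobs. The bound follows from $K>V/12$ and $p'\le\min\{p,\log(2V)\}$. ■

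The one-dimensional grid also exhibits the conflict with balance.

**Theorem 3.10** *Suppose an algorithm that never moves jobs is individually α-fair on $m$ machines and at most $n$ jobs, and at all times keeps the maximum load within a factor $\beta$ of optimal. Then $\alpha\beta=\Omega(\min\{m,\log n\})$.*

**Proof:** Let $L=\min\{m,\log n\}$, $\Delta=\lfloor L/2\rfloor$, and $K=\lceil4\beta\rceil\le5\beta$. If $K>L/2$, we are done. Otherwise fix $K$ machines. In round $s=0,\dots,\Delta-1$, take one fresh machine. For each fixed machine, release $2^s$ jobs that are feasible only for it and the fresh machine. This uses $K+\Delta\le m$ machines and fewer than $K2^\Delta\le n$ jobs.

After round $s$ the optimal maximum load is less than $2^{s+1}$. So the fresh machine has taken at most $\beta2^{s+1}\le K2^s/2$ jobs, and at least half of the round is on the fixed machines. By Lemma 2.1, applied to the fresh machine, each job of the round keeps a fair share of at least $1/(K2^s)$ forever. The final demands on the $K$ fixed machines therefore sum to at least $\Delta/2$, and $\alpha\ge\Delta/(10\beta)$. ■

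#### 3.4.2 Tournaments that reuse their losers

With many machines, an adaptive adversary can match Theorem 3.3 up to a constant.

**Theorem 3.11** *For $4\le m\le n$, any deterministic online algorithm that is individually α-fair on $m$ machines and at most $n$ jobs has*
$$\alpha=\Omega\left(\min\left\{\log n,\ \frac{\log^2m}{\log\log m}\right\}\right).$$

**Proof:** We may assume that $m$ is large. By ignoring machines we may also assume $m\le\sqrt n$, which changes the bound only by a constant factor. Let $d=\lfloor(\log m)/2\rfloor$.

The adversary works in phases $k=0,1,\dots$. All machines take part in phase 0, and only those *promoted* in phase $k$ take part in phase $k+1$. In each phase the participants are divided into groups $G$ of size $2^d$, any remainder is discarded, and the following procedure $\mathrm{Play}(G,0)$ is run on each group.

For $r<d$, $\mathrm{Play}(G,r)$ pairs up the machines of $G$. If a pair contains no *retired* machine, a batch of $2^{kd+r}$ jobs feasible for just that pair is released. A machine that receives at least half of the batch is named the winner. For any other pair, nothing is released and the winner is named arbitrarily. The procedure then runs $\mathrm{Play}(\cdot,r+1)$ on the winners, and only afterwards on the losers.

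For $r=d$, the set $G$ is a single machine. It is promoted if it is not retired, a batch was released in each of its $d$ games, and it won at least $d/2$ of them. In that case the machines it defeated are retired.

When a machine is promoted, no machine that it defeated has played since that defeat, because winners are processed first. Being retired, these machines never play again. The batches of any one machine have sizes that are increasing powers of two. By Lemma 2.1, each job of the last batch of a retired machine, of size $b$ say, keeps a fair share of at least $1/(2b)$ forever. Each win therefore adds at least $1/4$ to the demand of the promoted machine, and each promotion permanently adds at least $d/8$.

Next we count promotions. The machines of a group realize all $2^d$ win-loss records, so at least $2^{d-1}$ of them have $d/2$ or more wins. Such a machine misses promotion only if it is retired or is paired with a retired machine. Each promotion retires at most $d$ machines. Each retired machine disqualifies itself and at most $d-1$ later opponents. So a group yields at least $2^{d-1}/(1+d^2)\ge2^d/(4d^2)$ promotions.

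Allowing for the discarded remainder, a phase with at least $2^d$ participants promotes at least a $1/(8d^2)$ fraction of them. Since $m\ge2^{2d}$, the adversary can run

$$P=\min\left\{1+\left\lfloor\frac{d}{\log(8d^2)}\right\rfloor,\ \left\lfloor\frac{\log n}{2d}\right\rfloor\right\}$$

phases, using fewer than $m2^{Pd}\le n$ jobs. A machine promoted in the last phase has demand at least $Pd/8$. ■

### 3.5 The optimal factor

Recall that $\alpha^*(m,n)$ is the best individual factor of a deterministic online algorithm that is told $m$ and $n$. Write $N=\log n$, so that $S=\max_{p\ge2}\min\{m^{1/p},N^{1-1/p}\}$, with $p$ ranging over the integers.

**Theorem 3.12** *For $4\le m\le n$,*
$$\Omega(S/\log S)\le\alpha^*(m,n)\le O(S\log^2S).$$
*Moreover:*

1. *If $m\le N$, then $\alpha^*=\Theta(\sqrt m)$.*
2. *If $m=\Theta(N^c)$ for a fixed $c>0$, and $p=\lceil c\rceil$, then $\alpha^*=N^{\max\{1-1/p,\ c/(p+1)\}+o(1)}$. If also $c>p-1/p$, then $\alpha^*=\Theta(m^{1/(p+1)})$, with constants depending on $c$.*
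3. *If $m\ge N^{\log N}$, then $\Omega(N/\log N)\le\alpha^*\le O(N)$.*
4. *If $N\le\log^2m/\log\log m$, then $\alpha^*=\Theta(N)$.*

**Proof:** The general lower bound is Theorem 3.9 with the maximizing $p$. For the upper bound we distinguish three ranges.

If $m\le N$, then $S=\sqrt m$. Theorem 3.4, together with Theorem 3.9 for $p=2$, gives part 1.

If $m\ge N^{\log N}$, the term $p=\lfloor\log N\rfloor+1$ shows that $N/2\le S\le N$. Theorem 3.3 gives $\alpha^*=O(S)$, and part 3 follows.

In the remaining range, choose $p$ with $N^{p-1}<m\le N^p$, so that $2\le p\le\log N+1$. The terms defining $S$ increase up to index $p$ and decrease from index $p+1$ onward. Hence

$$S=\max\{N^{1-1/p},\ m^{1/(p+1)}\}\ge\sqrt N. \tag{4}$$

Apply Theorem 3.7 with $B=\max\{2m^{1/(p+1)},\ 8R^{1-1/p}M^{1/p}\}$. Both $M$ and $\log(mR^2)$ are $O(p\log N)$. Since $p^{1/p}\le2$, we obtain

$$\alpha^*=O\left(S\cdot\log N\cdot p(\log N)^{1/p}\right).$$

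By Bernoulli's inequality, $p(\log N)^{1/p}\le\log N+p-1\le2\log N$. By (4), $\log N\le2\log S$. This proves the general upper bound.

The first statement of part 2 follows from the general bounds, part 1, and (4). If $c>p-1/p$, then $c/(p+1)>1-1/p$. The choice $B=2m^{1/(p+1)}$ in Theorem 3.7 then gives $\theta=N^{-\Omega(1)}$, and so $\alpha^*=O(B)$. Since $c\le p$, Theorem 3.9 with $p+1$ gives the matching lower bound.

Part 4 follows from Theorems 3.3 and 3.11. ■

## 4 An Open Problem

Our bounds leave a gap of at most $O(\log^3S)$ outside the ranges where they match. The simplest open case is $m=(\log n)^{\log\log n}$, where the optimal factor lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. The lower bound there makes no use of the algorithm's ignorance of the future. Can an online algorithm attain it?
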